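# FINE-GRAINED COMPLEXITY OF GLOBAL HYPERPARAMETER OPTIMIZATION FOR THE WELL-CONDITIONED WEIGHTED LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower-level duality turns hyperparameter optimization into a single-level problem, but first-order methods for that problem are only guaranteed to reach stationary points. We study the cost of a global $\epsilon$-optimum for the weighted Lasso with $r$ hyperparameters in $[1,2]^r$. The training loss is least squares with condition number at most $\kappa$, the validation loss is a normalized convex quadratic, and $r\ge1$, $\kappa>1$ are fixed. Up to a polynomial in the input size, grid search costs $\epsilon^{-r}$. We give a randomized algorithm that costs $\epsilon^{-\beta}$ for every $\beta>\alpha_r$, where $\alpha_r<r$ is a combinatorial exponent depending on $\kappa$. Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller exponent, for every $r$ and all but at most countably many $\kappa$. For $r\le2$ there are no exceptions, and $\alpha_r=r/(1+\frac2\pi\arctan\kappa^{-1/2})$. For $r\ge3$ this expression is a lower bound and $\alpha_r\to2r/3$ as $\kappa\downarrow1$, but a closed form remains open.

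## 1 INTRODUCTION

A model with several regularizers is trained by solving

$$x_\lambda=\arg\min_{x\in\mathbb R^d}\ l(x)+\sum_{i=1}^r\lambda_iR_i(x).\tag{1}$$

The weights $\lambda$ are judged by a validation loss $L$, which gives the bilevel problem

$$\min_\lambda\ L(x_\lambda).\tag{2}$$

The paper *Lower-Level Duality Based Penalty Methods for Hyperparameter Optimization* (Anonymous) replaces the constraint (1) by a penalty on its duality gap. It relates the global minimizers of the penalized problem to those of (2), and gives first-order methods that seek stationary points. This leaves open what a global solution costs, and how that cost grows from one regularizer to two and more. We address this question for weighted $\ell_1$ regularizers.

### 1.1 Main Contributions

We work under Assumptions 2.1 and 2.2, with $r$ and the condition number bound $\kappa>1$ fixed. Put

$$q_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s_\kappa=1+\frac2\pi\arctan\frac1{\sqrt\kappa}=\frac32-\frac2\pi\arctan q_\kappa .$$

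- **An algorithm for every $r$.** Perturbing the data and enumerating the pieces of the zero-gap set solves (2) globally, with any exponent above $\alpha_r=\alpha_r(q_\kappa)$ (Theorem 3.1).
- **A matching lower bound for every $r$.** Under randomized SETH no smaller exponent is possible, for all $\kappa$ outside an at most countable set (Theorem 3.5). The proof amplifies any example with many pieces into a family of hard instances, so it does not need the value of $\alpha_r$.
- **The exponent.** It equals $r/s_\kappa$ for $r\le2$. For $r\ge3$ it lies in $[r/s_\kappa,\ r-2(s_\kappa-1)]$ and tends to $2r/3$ as $\kappa\downarrow1$ (Theorems 4.1 and 4.3).

### 1.2 Related Work

**Hyperparameter Optimization.** Gradient methods (Feng & Simon, 2018), value-function methods (Gao et al., 2022) and duality-based methods (Chen et al., 2024) seek stationary points. Global guarantees come from approximate paths. For one parameter, $O(\epsilon_g^{-1/2})$ points give training gap $\epsilon_g$ (Mairal & Yu, 2012; Ndiaye et al., 2019). For a Lipschitz validation loss this is the grid rate $1/\epsilon$.

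**Hardness.** Exact Lasso paths can be exponentially long (Mairal & Yu, 2012), and exact validation tuning of one Lasso parameter is NP-hard (Sharma, 2026). These results do not give the exponent of $1/\epsilon$ at bounded condition number. Our amplification uses the folding idea from the study of deep networks (Montúfar et al., 2014; Telgarsky, 2016).

**Perturbation and Enumeration.** Region enumeration is standard in parametric quadratic programming (Bemporad et al., 2002). Random perturbation is used for low-rank nonconvex optimization by Kelner & Nikolova (2007), and for Lasso paths by Li & Singer (2018). Shifting the noise to gain slack also appears in smoothed analysis of the simplex method (Bach & Huiberts, 2025).

**Truncation in Sobolev Spaces.** The map $f\mapsto|f|$ is bounded on $H^s$ for $1<s<3/2$ (Bourdaud & Meyer, 1991). We need an explicit constant. We derive it from results of Musina & Nazarov (2017) and Bogdan & Dyda (2011), using an inversion as in Loss & Sloane (2010).

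## 2 DUALITY FRAMEWORK

Absolute values, positive parts $u_+$, negative parts $u_-\ge0$ and vector inequalities are taken coordinatewise. Norms without a subscript are Euclidean or spectral. We write $\square=[-1,1]^r$, and $DU$ for the dilation of $U$ by the factor $D$ about its center.

### 2.1 Reformulation Based on Lower-level Duality

**Assumption 2.1.** The training loss is $l(x)=\frac12\|Xx-y\|^2$, and $Q=X^\top X$ satisfies $I\preceq Q\preceq\kappa I$. We put $b=X^\top y$. The regularizers are $R_i(x)=\sum_jW_{ji}|x_j|$, where $W\ge0$ has all row sums equal to one. The hyperparameters range over $[1,2]^r$.

**Assumption 2.2.** The loss $L$ is a convex quadratic that is 1-Lipschitz on $\{\|x\|\le\|b\|+1\}$. The data and $\epsilon\in(0,1)$ are rational, of total bit length $S$.

For $r=1$ this is the ordinary Lasso. We call $\lambda$ *$\epsilon$-optimal* if $L(x_\lambda)$ is within $\epsilon$ of the minimum in (2).

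On the dual feasible set $|\rho|\le W\lambda$, the duality penalty is $p=l(x)+l^*(-\rho)+\sum_i\lambda_iR_i(x)$. Taking $\rho=b-Qx$ gives

$$p=\sum_j\big((W\lambda)_j|x_j|-\rho_jx_j\big).\tag{3}$$

It vanishes exactly when $x=x_\lambda$. Locally this is a complementarity condition, which can be written as an absolute value equation (Mangasarian & Meyer, 2006).

**Definition 2.3.** For $0<q<1$, a *$q$-system* with $n$ units is an equation

$$z=T|z|+a+Bt,\qquad z\in\mathbb R^n,\quad t\in\mathbb R^r,\quad\|T\|\le q.\tag{4}$$

By contraction it has a unique solution $z(t)$, which is piecewise affine and $\|B\|/(1-q)$-Lipschitz. Multiplying $a$ and $B$ by a positive number multiplies $z$ by that number.

**Lemma 2.4.** (a) *Under Assumption 2.1, let $\lambda=\lambda^0+ht$, $t\in\square$, range over a subcube of $[1,2]^r$ with $h\le1/(2\kappa\sqrt d)$. After changing the signs of some features, there is a $q_\kappa$-system with $d$ units and $\|B\|\le1$ with the following property. If $b$ is replaced by $b+\zeta$ with $\|\zeta\|\le1/(8\kappa)$, the training solution has $\rho>-\mathbf 1$ and $x\ge0$. Moreover, $z=x-(W\lambda-\rho)/\sqrt\kappa$ solves (4) with $a$ replaced by $a+2(\sqrt\kappa I+Q)^{-1}\zeta$.*

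(b) *Fix $q<q_\kappa$. Given a rational $q$-system with $\|B\|\le1$ and $\|z\|\le\kappa^{-1/2}$ on $\square$, one can compute in polynomial time data satisfying Assumption 2.1, with $W$ a 0/1 matrix, such that the first $n$ coordinates of $x_\lambda$ equal $z(2\lambda-3\cdot\mathbf 1)_+$.*

### 2.2 The Exponent and the Duality Gap

**Definition 2.5.** A pattern $\sigma\in\{\pm1\}^n$ is *$\delta$-thick* if some $t\in\square$ satisfies $\sigma_jz_j(t)\ge\delta$ for all $j$. We call such a $t$ a *witness*. Let $N_r(q;n,\delta)$ be the largest number of $\delta$-thick patterns of a $q$-system with $n$ units and $\|B\|\le1$. Define

$$\alpha_r(q)=\inf\{\alpha\ge0:\ \exists C\ \ \forall n\ \ \forall\delta\in(0,1),\ \ N_r(q;n,\delta)\le Cn^C\delta^{-\alpha}\}.$$

The function $\alpha_r$ is nondecreasing. Witnesses of different patterns are at least $2(1-q)\delta$ apart, so $N_r=O(\delta^{-r})$ uniformly in $n$.

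To improve this bound we use

$$G(t,t')=\sum_j\big(z_j(t)z_j(t')\big)_- .$$

In Lemma 2.4(a), $\frac{\sqrt\kappa}4G(t,t')$ is the penalty (3) at the midpoint of two exact primal–dual solutions.

**Lemma 2.6.** *Let $\bar z$ and $\bar v$ be the affine interpolants of $z$ and $|z|$ at the vertices of a simplex. If $G\le\Gamma$ on all pairs of vertices, then throughout the simplex*

$$\|\bar v-|\bar z|\|\le\sqrt{2\Gamma},\qquad\||z|-\bar v\|\le\frac{\sqrt{2\Gamma}}{1-q},\qquad\|z-\bar z\|\le\frac{q\sqrt{2\Gamma}}{1-q}.$$

Appendix A contains the proofs.

## 3 SOLVING THE PROBLEM GLOBALLY

### 3.1 The Algorithm

Given a perturbation $\zeta$, put $\rho=b+\zeta-Qx$. For $\sigma\in\{-1,0,1\}^d$, let $P_\sigma$ be the polytope of pairs $(x,\lambda)$ with $\lambda\in[1,2]^r$, $|\rho|\le W\lambda$, and

$$x_j=0\ \text{ if }\sigma_j=0,\qquad\rho_j=\sigma_j(W\lambda)_j\ \text{ and }\ \sigma_jx_j\ge0\ \text{ if }\sigma_j\ne0 .$$

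The union of these polytopes is the zero set of the perturbed penalty.

**Algorithm 1** (Perturbed zero-gap enumeration)

1. Set $K=5\lceil\kappa\rceil d^2$ and $\mu=\epsilon/(8\lceil\kappa\rceil Kd)$. Draw $\zeta$ uniformly from $\mu\{-K,\dots,K\}^d$.
2. Solve the perturbed training problem at $\lambda=\mathbf 1$ to find one nonempty $P_\sigma$.
3. Run breadth-first search over nonempty polytopes, changing one entry of $\sigma$ at a time and testing feasibility by linear programming.
4. Minimize $L$ over each polytope found. Return the $\lambda$ of the best point.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 always returns an $\epsilon$-optimal $\lambda$. For every $\beta>\alpha_r(q_\kappa)$, its expected running time is at most $\mathrm{poly}(S)\,\epsilon^{-\beta}$. The polynomial depends on $r,\kappa,\beta$.*

### 3.2 Optimality

The lower bound rests on systems whose output can serve as their own input.

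**Definition 3.2.** A *$q$-fold* with $N$ branches and loss $\Lambda\ge1$ consists of a $q$-system with $\|B\|\le\Lambda$, a set $J$ of $r$ units and a vector $c$, with the following property. For $N$ distinct patterns $\sigma$, the map $F(t)=|z_J(t)|-c$ sends the open region

$$\{t\in(-1,1)^r:\ \sigma_jz_j(t)>0\ \text{for all }j\}$$

onto a set containing $\square$.

**Lemma 3.3.** *If $0<\alpha<\alpha_r(q)$, there are $q$-folds with arbitrarily large loss $\Lambda$ and $N\ge\Lambda^\alpha$.*

**Lemma 3.4.** *If a $q$-fold has $N$ branches and loss $\Lambda$, then $\alpha_r(q+\eta)\ge\log N/\log(\Lambda/\eta)$ for $0<\eta<1-q$.*

We use the following consequence of randomized SETH (Impagliazzo & Paturi, 2001): for no $c>0$ can a bounded-error algorithm decide satisfiability of CNF formulas with $m$ variables in time $2^{(1-c)m}$ times a polynomial in the formula size.

**Theorem 3.5.** *Assume randomized SETH. Let $r\ge1$, $\kappa>1$ and $0\le\beta<\sup_{q<q_\kappa}\alpha_r(q)$. No bounded-error algorithm finds an $\epsilon$-optimal $\lambda$ in time $\mathrm{poly}(S)\,\epsilon^{-\beta}$ on all instances satisfying Assumptions 2.1 and 2.2. This holds even when the $R_i$ are the $\ell_1$ norms of disjoint groups and $L$ is the squared error on one validation example.*

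A monotone function has at most countably many jumps. Theorems 3.1 and 3.5 therefore match for all but at most countably many $\kappa$. Appendix B contains the proofs.

## 4 EVALUATING THE EXPONENT

### 4.1 Single and Double Regularization Terms

**Theorem 4.1.** *For every $r\ge1$ and $\kappa>1$,*

$$\frac r{s_\kappa}\le\alpha_r(q_\kappa)\le\max\Big\{\frac r{s_\kappa},\ r-2(s_\kappa-1)\Big\}.$$

*In particular, $\alpha_r(q_\kappa)=r/s_\kappa$ for $r\in\{1,2\}$.*

This value is continuous in $\kappa$, so for $r\le2$ the two complexity bounds match at every $\kappa>1$. At $\kappa=3$, for example, the optimal exponents under randomized SETH are $3/4$ for one hyperparameter and $3/2$ for two.

The upper bound comes from a scalar inequality. Let $\|f\|_s^2=\int|\xi|^{2s}|\hat f(\xi)|^2d\xi$, with the unitary Fourier transform.

**Lemma 4.2.** *Let $1<s<3/2$. Let $f:\mathbb R\to\mathbb R$ be continuous, compactly supported and piecewise smooth, and suppose $\{f\ne0\}$ has finitely many components. Then*

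$$\big\||f|\big\|_s\le\cot\big(\tfrac\pi2(\tfrac32-s)\big)\,\|f\|_s .$$

### 4.2 Multiple Regularization Terms

The upper bound in Theorem 4.1 subdivides parameter space into cubes, which is wasteful when $r$ is large. Cells adapted to the kinks show that the lower bound is asymptotically exact near $\kappa=1$.

**Theorem 4.3.** *For every fixed $r$, $\lim_{q\downarrow0}\alpha_r(q)=2r/3$.*

Appendix C contains the proofs.

## 5 CONCLUSIONS

Under Assumptions 2.1 and 2.2 and randomized SETH, one algorithm attains the optimal accuracy exponent for every fixed number of hyperparameters, apart from at most countably many condition numbers when $r\ge3$. We have not determined whether $\alpha_r(q_\kappa)=r/s_\kappa$ for $r\ge3$. The results are worst-case statements. Algorithm 1 calls linear and quadratic programming solvers, and we make no claim about its practical speed.

## A PROOFS FOR SECTION 2

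Throughout the appendices, the constants $c,C>0$ depend only on fixed parameters such as $r,q,s$. They never depend on $n$, $\delta$ or $M$.

### A.1 Proof of Lemma 2.4

(a) Change signs so that $\rho\ge0$ at $\lambda=\lambda^0$, $\zeta=0$. By strong convexity, $x$ moves from its value there by at most $\|\zeta\|+h\sqrt d$. Hence $\rho$ moves by at most $2\kappa\|\zeta\|+\kappa h\sqrt d\le3/4$. Since $W\lambda\ge\mathbf 1$, this gives $\rho>-\mathbf 1$ and $x\ge0$.

Put $\gamma=\sqrt\kappa$ and $w=W\lambda-\rho=Qx-b-\zeta+W\lambda$. Then $w\ge0$ and $x_jw_j=0$, so $z=x-w/\gamma$ has $|z|=x+w/\gamma$. Substitution yields

$$(\gamma I+Q)z=(\gamma I-Q)|z|+2(b+\zeta-W\lambda).$$

Thus $T=(\gamma I+Q)^{-1}(\gamma I-Q)$ has norm at most $q_\kappa$, and $\|B\|\le h\sqrt d\le1$.

(b) We first make the matrix symmetric. Let

$$\hat T=\frac12\begin{pmatrix}T+T^\top&T-T^\top\\T^\top-T&-T-T^\top\end{pmatrix}.$$

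It maps $(v,v)$ to $(Tv,-Tv)$ and $(v,-v)$ to $(T^\top v,T^\top v)$. Hence $\|\hat T\|\le q$, and $\hat z=(z,-z)$ solves a system with matrix $\hat T$.

Choose a rational $\gamma\le\sqrt\kappa$ with $(\gamma-1)/(\gamma+1)>q$. For $t=2\lambda-3\cdot\mathbf 1$, the vectors $x=\hat z_+$ and $w=\gamma\hat z_-$ satisfy

$$w=Q_0x-b_0+B_0\lambda,\qquad Q_0=\gamma(I+\hat T)^{-1}(I-\hat T),$$

with rational $b_0,B_0$ and $\|B_0\|\le C$. The spectrum of $Q_0$ lies in a fixed compact subinterval of $(1,\kappa)$. Also $\|x\|\le1$ and $0\le w\le\mathbf 1$.

It remains to produce the term $B_0\lambda$. Put all coordinates of $x$ in group 1, with group indicator matrix $W_0$. Add variables $u$ with $M^2$ coordinates in each group and indicator matrix $W_1$, so that $W_1^\top W_1=M^2I$. With $E=(B_0-W_0)^\top/M$, define

$$l(x,u)=\tfrac12x^\top Q_0x-b_0^\top x+\tfrac\gamma2\|u-W_1Ex/M-4\cdot\mathbf 1\|^2 .$$

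For an integer $M\ge C\sqrt n$, we have $\|E\|\le1$ and the Hessian has spectrum in $[1,\kappa]$. At $u=4\cdot\mathbf 1+W_1Ex/M-W_1\lambda/\gamma>0$,

$$-\nabla_ul=W_1\lambda,\qquad-\nabla_xl=W_0\lambda-w .$$

These are the Lasso optimality conditions, because $0\le w\le\mathbf 1$ and $x_jw_j=0$.

To obtain rational $X$ and $y$, take an $LDL^\top$ factorization of the Hessian $Q$. Write each pivot $e/f=ef/f^2$ as a sum of rational squares, using the binary expansion of $ef$. This gives $Q=X^\top X$, and we take $y=XQ^{-1}b$. ∎

### A.2 Proof of Lemma 2.6

Let $\theta_i$ be the barycentric coordinates and $t_i$ the vertices. Since $\bar v\ge|\bar z|$,

$$\|\bar v-|\bar z|\|^2\le\|\bar v\|^2-\|\bar z\|^2=2\sum_{i,k}\theta_i\theta_kG(t_i,t_k)\le2\Gamma .$$

Interpolating (4) gives $z-\bar z=T(|z|-\bar v)$. Combining this with $\||z|-\bar v\|\le\|z-\bar z\|+\sqrt{2\Gamma}$ proves the other two bounds. ∎

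## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

**Correctness.** The projections of the $P_\sigma$ form a finite closed cover of the connected set $[1,2]^r$. The patterns valid at a given $\lambda$ form a product set, so they are connected by single-entry changes. The search therefore finds every nonempty $P_\sigma$ and solves the perturbed problem exactly.

We have $\|\zeta\|\le\epsilon/(8\kappa)$, and the perturbation changes each $L(x_\lambda)$ by at most $\|\zeta\|$. So the output is $\epsilon$-optimal.

**Running time.** Each polytope costs polynomial time (Kozlov et al., 1979). Cover $[1,2]^r$ by $O(d^{r/2})$ cubes as in Lemma 2.4(a), and fix one of them. Since $\rho>-\mathbf 1$, only entries $0$ and $1$ occur in valid patterns there. They imply $z_j\le0$ and $z_j\ge0$ respectively. It thus suffices to count the $\sigma\in\{\pm1\}^d$ that *occur*, meaning that some $t\in\square$ has $\sigma_jz_j(t)\ge0$ for all $j$.

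Suppose $\sigma$ occurs at $(t,\zeta)$, and let $\theta=2\sqrt d\mu$. Then $z+\theta\sigma$ solves the system at the same $t$, with $\zeta$ increased by

$$\tfrac\theta2(\sqrt\kappa I+Q)(\sigma-T\mathbf 1).$$

This vector depends only on $\sigma$ and has norm at most $4\kappa d\mu$. Round it to $\Delta_\sigma\in\mu\mathbb Z^d$. Then $\|\Delta_\sigma\|_\infty\le K\mu/d$. Since $\|2(\sqrt\kappa I+Q)^{-1}\|\le1-q_\kappa$, rounding moves $z$ by at most $\sqrt d\mu$. Hence $\sigma$ is $\mu$-thick at $\zeta+\Delta_\sigma$.

Let $\zeta'$ be uniform on $\mu\{-K',\dots,K'\}^d$, where $K'=K+K/d$. This grid has at most $(1+1/d)^d\le e$ times as many points as the original one. Therefore

$$\Pr[\sigma\text{ occurs at }\zeta]\le e\Pr[\sigma\text{ is }\mu\text{-thick at }\zeta'].$$

Summing over $\sigma$ bounds the expected count by $e\,N_r(q_\kappa;d,\mu)\le\mathrm{poly}(d)\,\epsilon^{-\beta}$. ∎

### B.2 Proof of Lemma 3.3

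Take a system with $\|B\|\le1$ and $N_0$ patterns that are $\delta$-thick. Append the $2r$ units $2\pm t_i$, with zero rows and columns in $T$, and extend each pattern by plus signs. Now $\|B\|\le\sqrt3$.

Fix a thick pattern $\sigma$ with witness $t^\sigma$. Let $z^\sigma(t)=(I-T\operatorname{diag}\sigma)^{-1}(a+Bt)$ and write

$$\sigma_jz_j^\sigma(t)=v_j+\langle g_j,t-t^\sigma\rangle,\qquad v_j\ge\delta .$$

Wherever all these affine functions are positive, $z=z^\sigma$ by uniqueness, and $t\in(-2,2)^r$.

The vectors $g_j/v_j$ span $\mathbb R^r$. Choose $r$ of them, indexed by $J$, with the largest absolute determinant. By Cramer's rule, every $g_j/v_j$ is a combination of these with coefficients in $[-1,1]$.

Now let $y$ satisfy $|y_i-v_i|\le v_i/(2r)$ for $i\in J$, and solve $\sigma_iz^\sigma_i(t)=y_i$, $i\in J$, for $t$. Every $\sigma_jz_j^\sigma(t)$ is then at least $v_j/2$. So on the region of $\sigma$, the map $|z_J|$ attains every such $y$. Since $z$ is Lipschitz and the region lies in $(-2,2)^r$, it also follows that $v_i\le C$ for $i\in J$.

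Classify the patterns by $J$ and by the intervals $[c_i,(1+\frac1{4r})c_i)$ that contain the $v_i$, $i\in J$, where $c_i\in\{\delta(1+\frac1{4r})^k:k\ge0\}$. Some class has at least

$$N_0\big/\big(Cn^r\log^r(2/\delta)\big)$$

members. For each of them, the image of $|z_J|$ contains the same cube $(c_i)_{i\in J}+\frac\delta{4r}\square$. Substitute $t=2t'$ and multiply all units by $4r/\delta$. The result is a fold with that many branches and loss $\Lambda=14r/\delta$.

Finally, choose $\alpha<\alpha'<\alpha_r(q)$. For every $C'\ge r$, some system has $N_0>C'n^{C'}\delta^{-\alpha'}$. Since $N_0=O(\delta^{-r})$, necessarily $\delta\to0$ as $C'\to\infty$. For large $C'$ the fold has at least $\Lambda^\alpha$ branches. ∎

### B.3 Proof of Lemma 3.4

On each branch $\sigma$, the map $F$ is affine and invertible. The preimage $K_\sigma$ of $\square$ is a compact parallelepiped inside the open region. Thus all $|z_j|$ are at least some $m_0>0$ on all the $K_\sigma$.

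Put $\theta=\eta/\Lambda$. Define $t_1=t$, $t_{i+1}=F(t_i)$ and $Z_i=\theta^iz(t_i)$. Then

$$Z_1=T|Z_1|+\theta a+\theta Bt,\qquad Z_{i+1}=T|Z_{i+1}|+\theta B|(Z_i)_J|+\theta^{i+1}(a-Bc).\tag{5}$$

So $(Z_1,\dots,Z_k)$ is a $(q+\eta)$-system with $kn$ units, and its input matrix has norm at most $\eta$.

For every sequence of branches $\sigma_1,\dots,\sigma_k$, taking preimages backwards gives a $t$ with $t_i\in K_{\sigma_i}$ for all $i$. The system therefore has $N^k$ patterns that are $m_0\theta^k$-thick. Let $k\to\infty$. ∎

### B.4 Proof of Theorem 3.5

**A fixed rational fold.** Choose $q<q_\kappa$ with $\beta<\alpha_r(q)$, and a rational $\eta>0$ with $q+3\eta<q_\kappa$. Each $K_\sigma$ is compact in an open region and depends continuously on the data. So a fold remains a fold under small changes of $(T,a,B,c)$, with slightly larger norm bounds. Lemma 3.3 thus gives a rational $(q+\eta)$-fold with rational loss $\Lambda$ such that

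$$\beta\log_2(1/\theta)<h:=\lfloor\log_2N\rfloor,\qquad\theta=\eta/\Lambda.\tag{6}$$

Label $2^h$ of its branches by the vectors $e\in\{\pm1\}^h$. Let $d_e(t)$ be the sum of the violations of the inequalities defining $K_e$. These compact sets are disjoint. Hence, for a large integer $C$, the piecewise affine functions

$$\phi_j=C\Big(\min_{e:e_j=-1}d_e-\min_{e:e_j=1}d_e\Big)$$

satisfy $e_j\phi_j\ge1$ on $K_e$.

**Encoding a formula.** Given a CNF formula with $m$ variables, use the chain (5) with $k=\lceil m/h\rceil$. Let $\xi=(\phi(t_1),\dots,\phi(t_k))$. Give the $i$th variable the value $(\xi_i)_+$ and its negation the value $(\xi_i)_-$. Define

$$o=1-\sum_{\text{clauses}}\Big(1-\sum_{\text{literals in the clause}}\text{value}\Big)_+\ \le\ 1 .$$

If $o>0$ at any $t$, every clause has a literal of positive value, so the formula is satisfiable. Conversely, a satisfying assignment specifies a sequence of branches, and the corresponding $t$ has $o=1$.

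Positive parts and minima can be expressed by absolute values. So $o$ is the last unit of a network of constant depth $H$ and polynomial size. Each unit of the network is affine in $t_1,\dots,t_k$ and the absolute values of earlier units, with polynomially bounded coefficients.

Multiply layer $j\ge1$ by $\theta^kP^{-j}$, where $P$ is a sufficiently large polynomial in the formula size. Since

$$\theta^kt_{i+1}=\theta^{k-i}|(Z_i)_J|-\theta^kc,$$

the scaled network can be appended to (5) with new rows of total norm at most $\eta$.

We obtain a $(q+3\eta)$-system whose solution is polynomially bounded on $\square$. After one more division by a polynomial, Lemma 2.4(b) applies. Some coordinate $x_*$ of the resulting Lasso solution equals $\epsilon_0o_+$, where $\epsilon_0=\theta^k/\mathrm{poly}\le1$. All numbers have polynomial bit length.

**The validation loss.** Take a square integer $R\ge\|b\|+2$ and set $L(x)=(x_*-R)^2/(4R)$. This satisfies Assumption 2.2, and its slope in $x_*\in[0,1]$ is at most $-1/4$. Let $\epsilon=\epsilon_0/10$.

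If the formula is satisfiable, every $2\epsilon$-optimal $\lambda$ has $x_*>0$. Otherwise $x_*=0$ for every $\lambda$. So we decide satisfiability by rounding an $\epsilon$-optimal $\lambda$ to polynomially many bits and solving one training problem. The total time is $\mathrm{poly}\cdot\theta^{-k\beta}$. By (6) this is at most $\mathrm{poly}\cdot2^{(1-c)m}$ for some $c>0$, contradicting the hypothesis. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Lemma 4.2

Here $\Gamma$ is the Gamma function. We use two published facts.

- For $u\in H^s(\mathbb R)$ with $1<s<3/2$ (Musina & Nazarov, Theorem 1),
$$\langle u_+,u_-\rangle_s=A_s\iint\frac{u_+(x)u_-(y)}{|x-y|^{1+2s}}dx\,dy,\qquad A_s=\frac{\Gamma(2s+1)\sin(\pi(s-1))}{\pi}.\tag{7}$$
- For $0<\tau<1$ and $u\in C_c^\infty(0,\infty)$ (Bogdan & Dyda),
$$\|u\|_\tau^2\ge\frac{\Gamma(\tau+\frac12)^2}\pi\int u^2x^{-2\tau}dx.$$

**Step 1: a Hardy inequality on intervals.** Apply the second fact to $u'$ with $\tau=s-1$. Then use the classical inequality $\int u'^2x^{2-2s}\ge(s-\frac12)^2\int u^2x^{-2s}$. On the half-line this gives

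$$\|u\|_s^2\ge C_s\int u^2x^{-2s}dx,\qquad C_s=\Gamma(s+\tfrac12)^2/\pi .$$

For $u\in C_c^\infty(0,\ell)$, let $\tilde u(y)=y^{2s-1}u(1/y)$, which is supported in $(1/\ell,\infty)$. We claim that $\|\tilde u\|_s=\|u\|_s$. For $-\frac12<s<0$, the form $\int|\xi|^{2s}\hat u(\xi)\hat u(-\xi)d\xi$ is a constant multiple of $\iint u(x)u(y)|x-y|^{-1-2s}$, and the claim follows by substitution. The forms of both $u$ and $\tilde u$ are analytic in $\operatorname{Re}s>-\frac12$, so the claim extends to our $s$.

Apply the half-line inequality to $\tilde u$ on $(1/\ell,\infty)$, and translate. For any interval $I=(a,b)$ and $u\in C_c^\infty(I)$ we get

$$\|u\|_s^2\ge C_s\int_Iu^2\varrho^{-2s},\qquad\varrho(x)=\frac{(x-a)(b-x)}{b-a}.\tag{8}$$

Define $\varrho$ in this way on each component $I$ of $\{f\ne0\}$. Each $f1_I$ belongs to $H^s$, since its Fourier transform is $O(\xi^{-2})$. Shrinking and mollifying, together with Fatou's lemma, extends (8) to $f1_I$. By (7), the functions $|f|1_I$ have nonnegative mutual inner products. Hence

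$$\|f_\pm\|_s^2\ge C_s\int f_\pm^2\varrho^{-2s}.\tag{9}$$

**Step 2: a Schur test.** Let $x$ lie in the component $I=(a,b)$. For $y\notin I$ put $\varrho^*(y)=(y-a)(y-b)/(b-a)$. If $y$ lies in another component, then $\varrho(y)\le\operatorname{dist}(y,I)\le\varrho^*(y)$.

The substitution $v=\frac{(y-a)(b-x)}{(y-b)(x-a)}$ maps the exterior of $I$ onto $(0,\infty)$, up to one point. It satisfies

$$\frac v{(1+v)^2}=\frac{\varrho(x)\varrho^*(y)}{(x-y)^2},\qquad\Big|\frac{dv}v\Big|=\frac{dy}{\varrho^*(y)} .$$

Euler's beta integral then gives

$$\int_{I^c}\frac{\varrho^*(y)^{s-1/2}}{|x-y|^{1+2s}}dy=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)}\varrho(x)^{-s-1/2}.$$

Apply Cauchy–Schwarz in (7) with the weight $(\varrho(y)/\varrho(x))^{s-1/2}$, and then use (9). With $\omega=\sin(\pi(s-1))$, the result is

$$\langle f_+,f_-\rangle_s\le\omega\|f_+\|_s\|f_-\|_s .$$

Expanding $\|f_+\pm f_-\|_s^2$ yields $\||f|\|_s^2\le\frac{1+\omega}{1-\omega}\|f\|_s^2$. The factor equals $\cot^2(\frac\pi2(\frac32-s))$. ∎

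### C.2 Upper Bound in Theorem 4.1

Let $q=q_\kappa$ and $1<s<s_\kappa$, so that $q\cot(\frac\pi2(\frac32-s))<1$. Consider a $q$-system with $\|B\|\le1$. Fix $r+1$ unit balls such that every choice of one point from each spans a simplex containing $4\square$. Fix $D=D(r)$ such that $D\square$ contains these balls.

**Step 1: an integral bound on the gap.** We show that

$$\iint_{D\square\times D\square}\frac{G(t,t')}{\|t-t'\|^{r+2s}}\,dt\,dt'\le Cn.\tag{10}$$

Let $\Omega\supset D\square$ be a ball about the origin. On $2\Omega$, each unit differs from its value at $0$ by less than some constant $C_1$. If $|z_j(0)|>C_1$, shift $z_j$ toward zero until $|z_j(0)|=C_1$. On $2\Omega$ this changes $z$ and $|z|$ by constants and leaves $G$ unchanged. So in proving (10) we may assume $\|a\|\le C\sqrt n$.

Restrict to a line meeting $\Omega$, parametrized by arc length from its point nearest the origin. Take a fixed smooth cutoff $\chi\ge0$ that is positive exactly on an interval inside $2\Omega$ and equals one on the chord in $\Omega$. Then $\chi z=T|\chi z|+\chi(a+Bt)$. Summing squared norms over coordinates gives

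$$\|\chi z\|_s\le q\,\||\chi z|\|_s+C\sqrt n .$$

Lemma 4.2 now yields $\||\chi z|\|_s^2\le Cn$. By (7), the double integral of $G(t,t')\|t-t'\|^{-1-2s}$ over the chord is at most $Cn$. Integrating over lines, in polar coordinates for $t-t'$, proves (10).

**Step 2: counting.** Call a dyadic subcube $U\subset\square$ of side $h$ *bad* if it contains witnesses $t,t'$ of two different $\delta$-thick patterns. This forces $h\ge c\delta$.

After exchanging $t$ and $t'$ if necessary, some unit has $z_j(t)\ge\delta$ and $z_j(t')\le-\delta$. Then $(z_j)_+$ has second difference at least $\delta$ at the points $t,t',2t'-t$ of $3U$. By Lemma 2.6, every simplex containing $3U$ has two vertices with $G\ge c\delta^2$. Averaging the vertices over the rescaled balls gives

$$\iint_{DU\times DU}G\ge c\delta^2h^{2r}.$$

The cubes $DU$ of a given size have bounded overlap. By (10), the number of bad cubes of side $h$ is at most

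$$C\min\{h^{-r},\ n\delta^{-2}h^{2s-r}\}.$$

Use the first bound for $h\ge\delta^{1/s}$ and the second for $c\delta\le h<\delta^{1/s}$. In both cases the number is at most $Cn\max\{\delta^{-r/s},\delta^{-(r-2s+2)}\}$.

Subdivide bad cubes until none remain. There are $O(\log(2/\delta))$ levels, and each final cube contains witnesses of at most one pattern. Letting $s\uparrow s_\kappa$ completes the proof. ∎

### C.3 Lower Bound in Theorem 4.1

Choose $\nu\in(0,\frac12)$ and $q',q''$ with $\tan(\pi\nu/2)<q'<q''<q_\kappa$. For every large power of two $M$, we construct a one-parameter $q''$-fold with $M$ branches and loss $CM^{3/2-\nu}$.

The direct product of $r$ copies has $M^r$ branches and the same loss. Lemma 3.4 and $M\to\infty$ then give $\alpha_r(q_\kappa)\ge r/(\frac32-\nu)$. Letting $\nu\uparrow\frac2\pi\arctan q_\kappa$ proves the claim.

**The units.** Define sequences that vanish at negative indices by

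$$\sum_kc_kw^k=w(1-w)^{\nu-2},\qquad\sum_kd_kw^k=(1-w)^\nu .$$

Then $c_0=0$, $c_k>0$ for $k\ge1$, and the centered second difference satisfies $\Delta^2c_k=d_k$. The standard binomial estimates give $|c_k-c_{k-1}|\le Ck^{-\nu}$ and $|d_k|\le Ck^{-1-\nu}$ for $k\ge1$.

Let $f$ be the piecewise linear interpolant of $c_k-c_{-k}$. Then $|f|$ is the interpolant of $c_k+c_{-k}$. Put $z_j(\tau)=f(\tau-j)$ for $\tau\in[0,M]$.

**The matrix.** For $j\in\mathbb Z$ and $1\le k<M$, let $U_{jk}=\Delta^2z_j(k)$ and $V_{jk}=\Delta^2|z_j|(k)$. These are restrictions of convolution operators. Their symbols have moduli $2|\operatorname{Im}(1-e^{i\vartheta})^\nu|$ and $2\operatorname{Re}(1-e^{i\vartheta})^\nu$. Since $|\arg(1-e^{i\vartheta})|\le\pi/2$, Plancherel's theorem gives

$$\|U\varphi\|\le\tan(\pi\nu/2)\|V\varphi\|,\qquad\|V\varphi\|^2\ge c\int_{-\pi}^\pi|\vartheta|^{2\nu}|\hat\varphi|^2\ge c'M^{-2\nu}\|\varphi\|^2.\tag{11}$$

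Here $\hat\varphi=\sum_k\varphi_ke^{ik\vartheta}$. The last step holds because $|\hat\varphi|^2\le M\|\varphi\|^2$, so at most half of the Fourier mass lies in $|\vartheta|\le\pi/(2M)$.

For $A\ge2$, the rows with $|j|>AM$ contribute at most $CM(AM)^{-1-2\nu}\|\varphi\|^2$ to $\|V\varphi\|^2$. By (11), this is an $O(A^{-1-2\nu})$ fraction of the total. Fix a large $A$, independent of $M$, and delete these rows and units. Then $\|U\varphi\|\le q'\|V\varphi\|$ for all $\varphi$, so $U=TV$ for some $T$ with $\|T\|\le q'$.

The function $z-T|z|$ has zero second differences, so it is affine on $[0,M]$. Its slope has norm at most $2\|z'\|\le CM^{1/2-\nu}$.

**The output.** Let $g=(g_1,g_3,\dots,g_{M-1})$, where $g_i(\tau)=(1-|\tau-i|)_+$. The matrix of second differences of $g$ maps $\varphi$ to a subvector of $\Delta^2\varphi$. By (11), $\|\Delta^2\varphi\|\le C\|V\varphi\|$. Hence $g=E|z|+{}$affine, with $\|E\|\le C$ and slope $O(M^{1/2-\nu})$.

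Let $H$ be the orthogonal Hadamard matrix of order $m=M/2$. Append the units

$$y=\eta Hg,\qquad o=\eta m^{-1/2}\sum_i|y_i| .$$

At most one $g_i$ is nonzero at any point. Therefore $|y_i|=\eta m^{-1/2}\operatorname{dist}(\tau,2\mathbb Z)$ and $o=\eta^2\operatorname{dist}(\tau,2\mathbb Z)$. For a small $\eta$ independent of $M$, the enlarged matrix has norm at most $q''$.

The $M$ open unit intervals carry distinct strict sign patterns, and $o$ maps each of them onto $(0,\eta^2)$. Substitute $\tau=M(1+t)/2$, multiply all units by $4/\eta^2$, and take $F=|o|-2$. This is the required fold. ∎

### C.4 Proof of Theorem 4.3

Theorem 4.1 gives $\alpha_r(q)\ge2r/3$. For the upper bound, let $q\le\frac12$. Constants now depend only on $r$. Keep $D$ from C.2, and write $\mathcal G(P)=\sup_{P\times P}G$.

We use the weighted cutting lemma (Chazelle & Friedman, 1990; Matoušek, 1991). Given finitely many hyperplanes of total weight $w$, it partitions $\mathbb R^r$ into $O(M^r)$ possibly unbounded simplices, each with interior crossed by weight at most $w/M$.

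**Claim.** *Let $M$ be large and let $P$ be a parallelepiped with $\mathcal G(DP)\le\Gamma$, where $\Gamma>0$. Then $P$ is covered by $CM^r\log^rM$ parallelepipeds $P'$ with $\mathcal G(DP')\le C(M^{-3}+q)\Gamma$.*

No bound on $B$ is needed for the claim, so we may take $P=\square$ and $\Gamma=1$. Lemma 2.6 gives affine maps $\bar z,\bar v$ with $\|\bar v-|\bar z|\|\le C$ and $\|e\|\le Cq$ on $4\square$, where $e=z-\bar z$.

**Step 1: reduction to hyperplanes.** Let $J$ index the nonconstant $\bar z_j$ that vanish somewhere in $3\square$. By compactness of this family of hyperplanes, the $L^2(4\square)$ distance from $|\bar z_j|$ to the affine functions is at least $c\|\nabla\bar z_j\|$. Thus $\sum_{j\in J}\|\nabla\bar z_j\|^2\le C$, and $\|\bar z_J\|\le C$ on $2\square$.

Let $t,t'\in2\square$ and $j\notin J$. Then $\bar z_j(t)$ and $\bar z_j(t')$ have the same sign and agree within a factor 5. If $z_j(t)z_j(t')<0$, then $|\bar z_j|\le|e_j|$ at one of the two points. In that case $|z_j|\le6\max\{|e_j(t)|,|e_j(t')|\}$ at both points. These units therefore contribute $O(q^2)$ to $G$. Applying Cauchy–Schwarz to the units in $J$ gives

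$$G(t,t')\le\bar G(t,t')+Cq,\qquad\bar G(t,t')=\sum_{j\in J}\big(\bar z_j(t)\bar z_j(t')\big)_- .$$

The function $\bar G$ is $C$-Lipschitz on $2\square\times2\square$.

**Step 2: cutting.** For $j\in J$, give the hyperplane $\bar z_j=0$ weight $\|\nabla\bar z_j\|^2$. Add the hyperplanes $t_i=k/M$ for integers $|k|\le2M$, each with weight $1/M$. The total weight is $O(1)$.

Apply the cutting lemma. The added hyperplanes force every simplex $\Sigma$ meeting $\square$ to have diameter $O(1/M)$. Since $(uv)_-\le(u-v)^2/4$, and the crossing weight is $O(1/M)$, we get $\bar G\le CM^{-3}$ on $\Sigma\times\Sigma$. The same bound, with a larger constant, holds on any $O(M^{-3})$ neighborhood of $\Sigma$.

**Step 3: covering each simplex.** Let $\theta_0,\dots,\theta_r$ be the barycentric coordinates of $\Sigma$. By symmetry it suffices to cover the part where $\theta_0\ge1/(r+1)$.

For each $i\ge1$, split $[0,1]$ into $O(\log M)$ intervals on which $\theta_i+M^{-2}$ varies by a factor at most $1+c$. Keep the product boxes $P'$ that meet this part of $\Sigma$. For small $c=c(r)$, the dilate $DP'$ satisfies $\theta_0\ge0$ and $\theta_i\ge-M^{-2}$. It therefore lies within $O(M^{-3})$ of $\Sigma$, and inside $2\square$. This proves the claim.

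**Iteration.** Suppose $\|B\|\le1$ and $q\le M^{-3}$. Initially $\mathcal G(D\square)\le C$. Apply the claim repeatedly until every piece has $\mathcal G<\delta^2$. Witnesses of different $\delta$-thick patterns have $G\ge\delta^2$, so each final piece accounts for at most one pattern. Hence

$$\alpha_r(q)\le\frac{2\log(CM^r\log^rM)}{\log(M^3/C)} .$$

The right side tends to $2r/3$ as $M\to\infty$. ∎
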